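# Finding the Nearest Stable Potts Instance Without a Target: Tight Hardness and a Threshold at 4 − 2/(k−2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Reddy, Sontag and Vijayaraghavan explain the accuracy of the local LP relaxation on a Potts model by exhibiting a nearby $(2,1,\psi)$-expansion stable instance. Their algorithm finds the nearest such instance, but only after it is told which labeling to make stable. We determine how well the problem can be solved without this input. Let $\kappa$ be the maximum weighted degree divided by $\psi$. The best polynomial-time approximation ratio is $\Theta(1)$ for two labels, $\Theta(\sqrt\kappa)$ for three labels (under the Unique Games Conjecture), and $\Theta(\kappa)$ for every fixed $k\ge4$ (unless P = NP). The last lower bound holds even when the LP is tight and a MAP solution is given. We also find how much extra stability removes the obstacle. If the benchmark is the nearest $(\beta,1,\psi)$-expansion stable instance, the best ratio is $\Theta(\kappa)$ for $\beta<4-\frac{2}{k-2}$ and constant for $\beta>4-\frac{2}{k-2}$.

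## 1 Introduction

A ferromagnetic Potts instance $\theta=(c,w)$ on a graph $G=(V,E)$ has node costs $c(u,a)$ and edge weights $w_e\ge0$. MAP inference asks for a labeling $x:V\to[k]$ that minimizes
$$F_\theta(x)=\sum_{u\in V}c(u,x(u))+\sum_{e=uv\in E}w_e\,\mathbf 1[x(u)\ne x(v)].$$
The problem is NP-hard, yet the local LP relaxation comes very close to solving it on instances from computer vision.

Lang et al. (2021a) account for this in two steps. They prove that the LP approximately recovers the solution of a $(2,1,\psi)$-expansion stable instance from any nearby instance. They then give a convex program that finds a stable instance near a given one, and run it on stereo vision models.

Their program needs a *target labeling*, and it searches only among instances whose stable solution is that target. Their experiments use the exact MAP solution as the target. This is NP-hard to compute in general, and the nearest stable instance may have a different solution.

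*Can the nearest stable instance be found, even approximately, without a target?*

Let $W$ bound the weighted degrees of the observed instance, and let $\kappa=W/\psi$. The answer depends on the number of labels.

| Labels | Polynomial-time ratio | Lower bound |
|---|---|---|
| $k=2$ | $O(1)$ | $1$ (trivial) |
| $k=3$ | $O(1+\sqrt\kappa)$, randomized | $\Omega(\sqrt\kappa)$, Unique Games hard |
| $k\ge4$ | $3+5\kappa$ | $\Omega(\kappa)$, NP-hard |

The stereo models of Lang et al. have five or seven labels, so the last row is the relevant one. It suggests a second question.

*Does the search become easy if the nearby instance is more stable than we need?*

It does, and we locate the transition exactly.

**Technical contributions.**

- In Section 4, we show that taking the MAP solution or the rounded LP solution as the target gives ratio $3+5\kappa$.
- In Section 5, we prove our main lower bound. For $k\ge4$, no efficient algorithm beats this ratio by more than a constant factor. This remains true against $(\beta,1,\psi)$-expansion stable instances for every $\beta<\beta_k:=4-\frac2{k-2}$. MAP inference is trivial on the hard instances.
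- In Section 6, we give a linear program that optimizes over the target and its stability certificate together. Rounding it gives a constant ratio for every $\beta>\beta_k$, so the range of $\beta$ in the lower bound is optimal.
- In Section 7, we treat three labels, where $\beta_3=2$ and the original problem lies exactly at the threshold.

## 2 Related work

**Perturbation stability.** Bilu and Linial (2010) introduced stability, and Lang et al. (2018) brought it to Potts models. The closest result to ours is Theorem 7.1 of Lang et al. (2021a), which solves the problem with a target. Lang et al. (2021b) show that graph cuts return an exact optimum of a perturbed instance, but do not compare that perturbation with the smallest possible one.

Earlier lower bounds concern solving stable instances (Balcan et al., 2016; Friggstad et al., 2019) or recognizing them. For example, Ravichandran and Reyzin (2026) prove that verifying the stability of a given sum-of-radii clustering is coNP-complete. For expansion stability, both solving and verifying are easy. We know of no earlier bounds on approximating the distance to it.

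**Inverse optimization and regret.** With a target, the problem is an inverse optimization problem (Ahuja and Orlin, 2001). Without one, it resembles min-max regret with interval costs, where solving the midpoint instance gives a 2-approximation (Kasperski and Zieliński, 2006). Our two-label result is in that spirit. For $k\ge4$, our lower bound shows that knowing the optimum of the observed instance does not help.

**Constraint satisfaction.** Our main reduction starts from a promise problem of the kind studied by Austrin et al. (2017) and Guruswami and Lee (2018). We do not claim its hardness (Lemma 5.2) as new. We prove it, using the long code and the multi-prover idea of Feige (1998), because we need bounded occurrences. For three labels we use hyperplane rounding (Goemans and Williamson, 1995) and the hardness of Max-Cut (Khot et al., 2007; Mossel et al., 2010).

## 3 Preliminaries

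Throughout, $k\ge2$ and a rational $\beta\ge2$ are fixed, and hidden constants depend only on them. We write $n=|V|$, and $\psi>0$ unless stated otherwise.

A *state* of an edge $e=uv$ is a pair of labels $\sigma=(\sigma_u,\sigma_v)$. We write $\mathrm{cut}(\sigma)=\mathbf 1[\sigma_u\ne\sigma_v]$, and $x_e$ for the state of $e$ under $x$. A point $p$ of the local polytope $L(G)$ consists of distributions $p_u$ on labels and $p_e$ on states, where $p_e$ has marginals $p_u$ and $p_v$. Let $d_e$ be the $p_e$-probability of a cut state. The local LP minimizes
$$F_\theta(p)=\sum_{u,a}c(u,a)p_u(a)+\sum_ew_ed_e.$$

An *expansion* $(b,S)$ of $x$ gives label $b$ to a set $S\subseteq V\setminus x^{-1}(b)$. It *heals* an edge that was cut and becomes uncut, and *breaks* an edge that was uncut and becomes cut. Put $m_u(a,b)=c(u,b)-c(u,a)-\psi$.

**Definition 3.1 (Expansion stability).** The *gain* of an expansion is
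$$g_\beta(b,S)=-\sum_{u\in S}m_u(x(u),b)+w(\text{healed edges})-\tfrac1\beta\,w(\text{broken edges}).$$
The instance is *$(\beta,1,\psi)$-expansion stable at $x$* if no expansion of $x$ has positive gain.

The gain is the improvement that the expansion makes in the adversarial perturbation. For $\beta=2$, this is the constraint in the program of Lang et al. (2021a, Section 7), which is the closure of their strict definition.

**Definition 3.2 (Distance to stability).** Let $D_\beta(\theta,x)$ be the least $\|\theta-\theta'\|_1$ over instances $\theta'=(c',w')$ on $G$ that are $(\beta,1,\psi)$-expansion stable at $x$. Let $D_\beta(\theta)=\min_xD_\beta(\theta,x)$. An algorithm has *ratio $\rho$ against $\beta$* if it outputs $x$ with
$$D_2(\theta,x)\le\rho\,D_\beta(\theta).$$

Given $x$, the linear program of Lang et al. computes $D_2(\theta,x)$ and an instance attaining it, so only the choice of $x$ is at issue. The case $\beta=2$ is ordinary approximation. Increasing $\beta$ increases $D_\beta$ and makes the task easier. We allow real costs. Requiring $c'\ge0$, when $c\ge0$, changes distances by a factor of at most $k+1$, since all costs at a vertex can be shifted together.

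We certify stability by charging edges to their endpoints. For a state $\sigma$ and a label $b$, let $P_\beta(\sigma,b)$ be the set of *charges* $(z_u,z_v)$ such that:

- $z_u+z_v=\mathrm{cut}(\sigma)$;
- $z$ is zero at each endpoint that has label $b$ in $\sigma$;
- $z_u,z_v\ge0$ if $\sigma$ is cut, and $z_u,z_v\ge-1/\beta$ otherwise.

All charges lie in $[-1,1]$.

**Lemma 3.3 (Certificates).** For every $x$ and $b$,
$$\max_Sg_\beta(b,S)=\min_{z^e\in P_\beta(x_e,b)}\ \sum_{u:\,x(u)\ne b}\Big[\sum_{e\ni u}w_ez^e_u-m_u(x(u),b)\Big]_+ .$$
Moreover,
$$\max_{b,S}g_\beta(b,S)\le D_\beta(\theta,x)\le\sum_b\max_Sg_\beta(b,S).$$

Given charges $z^{\sigma,b}\in P_\beta(\sigma,b)$ on an edge $uv$, define the *excess* of two states by
$$X(\sigma,\sigma')=z_u^{\sigma,\sigma'_u}+z_v^{\sigma,\sigma'_v}-\mathrm{cut}(\sigma)+\mathrm{cut}(\sigma').$$

**Claim 3.4.** The excess is nonnegative. In addition:

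(a) If $\sigma$ is uncut and $\sigma'$ is cut, then $X\ge1-2/\beta$. If they also agree at an endpoint, then $X\ge1/2$.

(b) If both are cut, then $X$ is a sum of two nonnegative charges. If also $\sigma'_u=\sigma_v$ or $\sigma'_v=\sigma_u$, then $X\ge1$.

The next lemma is the curvature theorem of Lang et al. (2021a, Theorem 5.2), in the form we need.

**Lemma 3.5 (Curvature).** For every labeling $x$ and every $p\in L(G)$,
$$F_\theta(x)-F_\theta(p)+\psi\sum_u\big(1-p_u(x(u))\big)\le D_2(\theta,x).$$

In particular, the LP solution is within Hamming distance $D_2(\theta,x)/\psi$ of $x$. The approximation ratio is therefore the factor lost in this recovery guarantee. All three statements are proved in Appendix A.

## 4 The MAP solution as a target

We first analyze the choice of target made by Lang et al., together with an efficient substitute.

**Theorem 4.1.** Let $p$ be a MAP solution or an optimal LP solution of $\theta$, and let $x(u)\in\arg\max_ap_u(a)$. Then $D_2(\theta,x)\le(3+5\kappa)D_2(\theta)$.

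*Proof.* Let $\theta^*$ be stable at $x^*$, with $\|\theta-\theta^*\|_1=D=D_2(\theta)$. Let $Z=\{u:x(u)\ne x^*(u)\}$. On $Z$ we have $p_u(x^*(u))\le1/2$. Since $F_\theta(p)\le F_\theta(x^*)$, Lemma 3.5 gives $|Z|\le2D/\psi$.

Every label $a$ in the support of $p_u$ satisfies
$$c(u,a)\le\min_bc(u,b)+W,\tag{1}$$
because otherwise moving its mass to the cheapest label would improve $p$.

Obtain $\theta'$ from $\theta^*$ in three steps.

1. Set the weight of every edge touching $Z$ to zero.
2. For $u\in Z$, use the observed costs, with $c(u,x(u))$ lowered by $W+\psi$.
3. For $v\notin Z$, lower $c^*(v,x(v))$ by half the $w^*$-weight of the edges from $v$ to $Z$.

By (1), the vertices of $Z$ contribute no positive gain. For the other vertices, step 3 makes up for the deleted edges. So $\theta'$ is stable at $x$.

Let $D'$ be the part of $D$ that comes from edges touching $Z$. Then
$$\|\theta-\theta'\|_1\le(D-D')+W|Z|+(W+\psi)|Z|+\tfrac12(W|Z|+D')\le(3+5\kappa)D.\qquad\square$$

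This target loses a factor $\Omega(\kappa)$ even with two labels. Take one edge $uv$ of weight $W\ge\psi$, with $c(u,\cdot)=(0,2W)$ and $c(v,\cdot)=(W-\psi,0)$. The MAP solution $(1,1)$ has an expansion of gain $W/2$, whereas Lemma 3.3 gives $D_2(\theta,(1,2))\le2\psi$.

## 5 Hardness with four or more labels

In that example a better target is easy to see. We now show that for $k\ge4$ it is NP-hard to find one in general.

**Theorem 5.1 (Hardness below the threshold).** Let $k\ge4$ and $2\le\beta<\beta_k$. There are constants $W,\delta_0>0$ such that, for every $0\le\psi<\delta_0$, it is NP-hard to distinguish
$$D_\beta(\theta)\le\psi n\qquad\text{from}\qquad D_2(\theta)\ge\delta_0n.$$
The instances have bounded degree and weighted degree at most $W$. The local LP is tight on them, and the reduction also outputs a MAP solution.

Taking $\psi=W/\kappa$ shows that, for large $\kappa$, any ratio below $\delta_0\kappa/W$ against $\beta$ is NP-hard to achieve. Taking $\psi=0$ rules out every finite ratio.

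We reduce from the following problem. Variables take values in $[q]$. A *pattern* is a list of $r$ (variable, value) pairs, with repetitions allowed. An assignment *matches* a pair if it gives that variable that value.

**Lemma 5.2.** For $q\ge2$ and $\alpha\in(1/q,1)$, there are constants $r,\Delta,\delta>0$ with the following property. Given $m$ patterns in which every variable occurs between $1$ and $\Delta$ times, it is NP-hard to distinguish:

- *Yes:* some assignment matches at most $\alpha r$ pairs of each pattern.
- *No:* every assignment matches all $r$ pairs of at least $\delta m$ patterns.

**The construction.** Let $q=k-2$, and name the labels $1,\dots,q,\circ,\star$. Since $\beta<4-2/q$, we can fix a rational $\alpha$ with
$$1/q<\alpha<2-\beta/2.$$
Create a *hub* for each variable, a *checker* for each pattern, and a *port* for each of the $rm$ pairs. Join each port to the hub of its variable with weight $\beta$, and to the checker of its pattern with weight $1$. Let $W=\max(\beta\Delta,\beta+1,r)$ and $M=2W+1$. Write $a_u$ for the value in the pair of port $u$. The costs are as follows.

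| Vertex | label $j\in[q]$ | $\circ$ | $\star$ |
|---|---|---|---|
| hub | number of its ports $u$ with $a_u\ne j$ | $M$ | $M$ |
| port $u$ | $\mathbf 1[j=a_u]$ | $M$ | $0$ |
| checker | $M$ | $0$ | $\alpha r$ |

An assignment $\varphi$ defines a labeling $x_\varphi$. The hub and ports of variable $i$ get label $\varphi(i)$, and all checkers get $\circ$.

*Proof of Theorem 5.1 (sketch).* All the labelings $x_\varphi$ have the same objective, and all are optimal for the LP. They differ in how cost is divided between a hub and its ports, and stability is sensitive to this division.

Suppose $\varphi$ matches a fraction $\mu$ of a pattern. Moving its checker and ports to $\star$ has
$$g_\beta=r(\mu-\alpha),\qquad g_2=r(\mu+1-\alpha-\beta/2).$$
The first is nonpositive when $\mu\le\alpha$, and the second is positive when $\mu=1$. Appendix B handles all other expansions and all other labelings. $\square$

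**Remarks.** The gap $\Omega(\kappa)$ also holds for the $\ell_2$ distance, the other one considered by Lang et al. The Yes case changes $n$ coordinates by $\psi$ each, while the No case needs $\ell_1$ distance $\Omega(n)$ on $O(n)$ coordinates.

The ties among MAP solutions are not essential. Lowering the costs of one $x_\varphi$ by $\psi$ at each vertex makes it the unique LP optimum, and changes all distances by at most $\psi n$.

## 6 Finding a target above the threshold

We now show that $\beta_k$ cannot be increased in Theorem 5.1. We let the target be a point $p\in L(G)$ and give each edge state its own charges $z^{e,\sigma,b}\in P_\beta(\sigma,b)$. Put
$$T^e_u(a,b)=\sum_{\sigma:\,\sigma_u=a}p_e(\sigma)\,z_u^{e,\sigma,b},$$
and note that $T^e_u(a,a)=0$. Our relaxation is
$$\begin{aligned}\underset{p,\ z,\ s\ge0}{\text{minimize}}\quad&\sum_us_u\\ \text{subject to}\quad&\sum_{e\ni u}w_eT_u^e(a,b)\le p_u(a)\,m_u(a,b)+s_u\qquad\forall u,\ \forall a\ne b.\end{aligned}\tag{2}$$
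This is a linear program in $p$, $s$ and the products $p_e(\sigma)z^{e,\sigma,b}$. Applying Lemma 3.3 to the best target shows that its value is at most $kD_\beta(\theta)$.

For a feasible solution, write $s=\sum_us_u$. Let $\varepsilon_e=\mathbb E\,X(\sigma,\sigma')$, where $\sigma$ and $\sigma'$ are independent samples from $p_e$. Testing the fractional certificate against the fractional target itself gives the following bound.

**Lemma 6.1 (Self-consistency).** Every feasible solution of (2) satisfies
$$\sum_ew_e\varepsilon_e+\psi\sum_u\big(1-\|p_u\|_2^2\big)\le ks.$$

*Proof.* Multiply constraint $(u,a,b)$ by $p_u(b)$ and sum. The left side becomes $\sum_ew_e\varepsilon_e$, because $\mathrm{cut}(\sigma)$ and $\mathrm{cut}(\sigma')$ have the same mean. On the right, the costs cancel by symmetry in $a$ and $b$. What remains is $(k-1)s-\psi\sum_u(1-\|p_u\|_2^2)$. $\square$

**Theorem 6.2 (Constant ratio above the threshold).** Suppose that $k\ge3$ and $\beta>\beta_k$, or that $k=2$ and $\beta\ge2$. A deterministic polynomial-time algorithm finds $x$ with $D_2(\theta,x)=O(D_\beta(\theta))$. The constant does not depend on $n$, $W$ or $\psi\ge0$.

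*Proof (sketch).* Lemma 6.1 forces each edge to be almost surely cut or almost surely uncut, up to total weighted error $O(s)$. We round each $p_u$ to a label $a$ of nearly maximal probability.

To certify against a label $b$, we combine the constraints $(u,a,j)$ and $(u,j,b)$ over all $j$. The resulting charges on uncut edges are at least $-(2-p_u(a)-p_u(b))/\beta$, and we need $-1/2$. If some label other than $b$ has negligible probability, then $p_u(a)+p_u(b)$ is at least about $1/(k-2)$. This suffices when $\beta>\beta_k$.

Otherwise, every neighbor across a cut edge must have almost all its mass on $b$. Then the single constraint $(u,a,b)$ already gives valid charges. Appendix C interpolates between the two cases. $\square$

## 7 Three labels

Neither Theorem 5.1 nor Theorem 6.2 covers $k=3$ and $\beta=2$. Here an edge can mix the states $(1,1)$ and $(2,3)$ with zero excess. Such edges encode Max-Cut. Conversely, we show that the only edges needing correlated rounding are close to permutation constraints, which a semidefinite program can handle.

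**Theorem 7.1.** For $k=3$, a randomized polynomial-time algorithm finds $x$ with
$$\mathbb E\,D_2(\theta,x)=O(1+\sqrt\kappa)\,D_2(\theta).$$

**Theorem 7.2.** Assume the Unique Games Conjecture. There is $c_1>0$ such that, for $k=3$ and every sufficiently large constant $\kappa$, approximating $D_2(\theta)$ within $c_1\sqrt\kappa$ is NP-hard.

Both proofs are in Appendix D.

## 8 Conclusion

The target labeling cannot be removed from the algorithm of Lang et al. without loss. With four or more labels, their choice of target is optimal among efficient methods up to a constant factor, and the rounded LP solution has the same guarantee. Better targets can be found with two or three labels, or when the nearby instance has stability above $4-\frac2{k-2}$.

We have not determined the ratio at $\beta=\beta_k$ for $k\ge4$. Our lower bounds are also worst-case, and they do not cover grid graphs.

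# Supplementary Material

## A Preliminaries details

*Proof of Lemma 3.3.* For $y\in[0,1]^V$ vanishing on $x^{-1}(b)$, let
$$\Phi(y,z)=\sum_uy_u\Big(\sum_{e\ni u}w_ez_u^e-m_u(x(u),b)\Big).$$
After minimizing over $z^e$, the coefficient of $w_e$ is:

- $-|y_u-y_v|/\beta$, if $e$ is uncut;
- $\min(y_u,y_v)$, if $e$ is cut and neither endpoint has label $b$;
- $y_u$, if $e$ is cut and $x(v)=b$.

Hence $\min_z\Phi(y,z)=\int_0^1g_\beta(b,\{u:y_u>t\})\,dt$, whose maximum over $y$ is $\max_Sg_\beta(b,S)$. The minimax theorem gives the stated identity.

Each gain is an affine function of $\theta$ with coefficients in $[-1,1]$, and is nonpositive at a stable instance. This gives the lower bound on $D_\beta(\theta,x)$. For the upper bound, take optimal charges for each $b$. Lower $c(u,x(u))$ by the sum over $b$ of the positive parts at $u$. All positive parts then vanish, so the new instance is stable. $\square$

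*Proof of Claim 3.4.* If $\sigma'$ is uncut, the two charges sum to $\mathrm{cut}(\sigma)$, so $X=0$. In (a), each charge is at least $-1/\beta$, and it is zero at an endpoint where the states agree. In (b), both charges are nonnegative. If $\sigma'_u=\sigma_v$, then $z^{\sigma,\sigma'_u}$ is zero at $v$ and so equals $1$ at $u$. The other case is symmetric. $\square$

*Proof of Lemma 3.5.* First suppose that $\theta$ is stable at $x$. Lemma 3.3 gives charges with $\sum_{e\ni u}w_ez_u^{e,b}\le m_u(x(u),b)$ for all $b\ne x(u)$. Multiply by $p_u(b)$, sum over $u$ and $b$, and rearrange to get
$$\sum_ew_e\,\mathbb E_{\sigma'\sim p_e}X(x_e,\sigma')\le F_\theta(p)-F_\theta(x)-\psi\sum_u\big(1-p_u(x(u))\big).$$
The left side is nonnegative by Claim 3.4. The general case follows because $F_\theta(x)-F_\theta(p)$ is linear in $\theta$ with coefficients in $[-1,1]$. $\square$

## B Hardness details

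### B.1 Proof of Lemma 5.2

A Label Cover instance is a bipartite graph on $A\cup B$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge, where $u\in A$ and $v\in B$. A labeling $\lambda$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\nu>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\nu$ fraction of the edges can be satisfied. Each side of the graph is regular, and the degrees and alphabet sizes depend only on $\nu$.

Set $\eta=(\alpha-1/q)/2$, $t=\lceil1/\eta\rceil$ and $\nu=\eta^4/t^2$. A *table* is a function $f:[q]^\Sigma\to[q]$. Its *list* is
$$\Lambda(f)=\{\ell\in\Sigma:\ \Pr_y[f(y)=y_\ell]>1/q+\eta\},$$
where $y$ is uniform. The $\mathbb R^q$-valued functions $y\mapsto e_{y_\ell}-\mathbf 1/q$ are orthogonal in $L^2$ and have norm at most $1$. Their inner products with $y\mapsto e_{f(y)}$ are $\Pr[f(y)=y_\ell]-1/q$. Bessel's inequality therefore gives $|\Lambda(f)|\le\eta^{-2}$.

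The variables are the pairs $(u,y)$ with $u\in A$ and $y\in[q]^\Sigma$. A *star* is a vertex $v\in B$ together with a sequence $u_1,\dots,u_t$ of its neighbors, repetitions allowed. Consider each star, and each tuple of tables $f_1,\dots,f_t$ for which the sets $\pi_{u_iv}(\Lambda(f_i))$ are pairwise disjoint. For these, create the pattern consisting of all pairs
$$\big((u_i,y),\,f_i(y)\big),\qquad i\in[t],\ y\in[q]^\Sigma.$$
Thus $r=tq^{|\Sigma|}$, each star produces at most $q^r$ patterns, and each variable occurs a bounded number of times. Constant tables have empty lists, so every variable does occur.

*Yes case.* Given a satisfying labeling $\lambda$, assign $y_{\lambda(u)}$ to $(u,y)$. In any pattern, disjointness allows $\lambda(u_i)\in\Lambda(f_i)$ for at most one $i$. So the matched fraction is at most $1/t+1/q+\eta\le\alpha$.

*No case.* An assignment defines a table $f_u$ for each $u\in A$. Let $\mu$ be the probability that two independent random neighbors of a random $v\in B$ have intersecting projected lists.

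Label each $u$ by a random member of its list. Label each $v$ by projecting an independent random member of the list of a random neighbor. Use arbitrary labels when a list is empty. In expectation this satisfies at least a $\mu\eta^4$ fraction of the edges, so $\mu\le1/t^2$.

By a union bound, at least half of the stars have pairwise disjoint projected lists. Each of these produces a fully matched pattern. So $\delta=q^{-r}/2$ works. $\square$

### B.2 Proof of Theorem 5.1

Call a label *forbidden* at a vertex if it costs $M$ there. All other costs, and all weighted degrees, are at most $W$. Also $n\le(2r+1)m$.

**The LP is tight.** For a port $u$ with hub $h$ and checker $v$, define
$$\begin{aligned}A_u&=\beta\,\mathbf 1[x(h)\ne x(u)]+\mathbf 1[x(u)=a_u]-\mathbf 1[x(h)=a_u]-\mathbf 1[x(u)=\star],\\ B_u&=\mathbf 1[x(u)\ne x(v)]-1+\mathbf 1[x(u)=\star].\end{aligned}$$
If $x$ uses no forbidden label, then
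$$F_\theta(x)=2rm+\sum_{\text{ports }u}(A_u+B_u)+\alpha r\cdot\#\{\text{checkers labeled }\star\}.\tag{3}$$
Every term is nonnegative:

- If $x(u)=x(h)$, then $A_u=B_u=0$.
- If $x(u)\in[q]\setminus\{x(h)\}$, then $A_u\ge\beta-1\ge1$ and $B_u=0$.
- If $x(u)=\star$, then $A_u\ge\beta-2\ge0$ and $B_u=\mathbf 1[x(v)=\circ]$.

Identity (3) only moves single-vertex terms onto edges. It therefore holds in expectation for every $p\in L(G)$ that avoids forbidden labels. By (1), optimal LP solutions avoid them. So the LP value is $2rm$, and every $x_\varphi$ attains it.

**Yes case.** Let $\varphi$ match at most $\alpha r$ pairs of each pattern. We show that $\theta$ is $(\beta,1,0)$-expansion stable at $x_\varphi$. Lowering each $c(u,x_\varphi(u))$ by $\psi$ then gives $D_\beta(\theta)\le\psi n$.

Removing from $S$ a vertex at which $b$ is forbidden increases the gain by at least $M-2W$. So we may assume that $S$ has no such vertex. For $b=\circ$, this leaves only $S=\emptyset$.

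For $b\in[q]$, no edge is healed, and we can treat each hub and its ports separately.

- If the hub stays, each moving port saves at most $1$. It also breaks an edge of weight $\beta$, which contributes $-1$.
- If the hub moves, recall that the hub and its ports have the same total cost under every label in $[q]$. So the saving is at most the number of ports that stay. Each of those ports has a broken edge, which contributes $-1$.

For $b=\star$, each port in $S$ contributes $\mathbf 1[\text{its pair is matched}]-1$, plus $1$ if its checker is in $S$. Each checker in $S$ contributes $-\alpha r$. The total over each pattern is nonpositive.

**No case.** Let $x$ be any labeling and let $D=D_2(\theta,x)$. By Lemma 3.5, $F_\theta(x)-2rm\le D$.

Suppose $x$ uses a forbidden label at $N_1$ vertices. Replace these by allowed labels to get $x'$. Each replacement lowers the objective by at least $1$. Let $\varphi$ be the assignment given by the hubs of $x'$. Let $N_2$ be the number of patterns in which $x'$ differs from $x_\varphi$ at the checker or at a port. Since $\alpha r\ge1$, each such pattern contributes at least $1$ to (3). Hence $N_1+N_2\le D$.

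Call a pattern *intact* if $x$ agrees with $x_\varphi$ on its checker, its ports and their hubs. At most $\Delta N_1+N_2\le\Delta D$ patterns are not intact. So at least $\delta m-\Delta D$ patterns are both intact and fully matched by $\varphi$.

Move the checkers and ports of all these patterns to $\star$. Each pattern saves $r-\alpha r$ in node costs, heals weight $r$ and breaks weight $\beta r$. It therefore contributes at least
$$g_0=r(2-\alpha-\beta/2)>0$$
to $g_2$. Lemma 3.3 gives $D\ge g_0(\delta m-\Delta D)$, and so
$$D\ge\frac{g_0\,\delta}{(1+g_0\Delta)(2r+1)}\,n=:\delta_0n.\qquad\square$$

## C Rounding details

### C.1 Two tools

Say that two distinct states of an edge $uv$ *clash* if some label appears at $u$ in one of them and at $v$ in the other. Either both states are cut, or one is uncut and agrees with the other at an endpoint. In both cases, Claim 3.4 gives $X(\sigma,\sigma')+X(\sigma',\sigma)\ge1/2$. So for independent samples from $p_e$,
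$$\Pr[\sigma\text{ and }\sigma'\text{ clash}]\le4\varepsilon_e.\tag{4}$$

**Lemma C.1 (Approximate certificates).** Fix $x$ and $b$. Suppose that real numbers $\zeta^e_u$ and errors $t_u,f_e\ge0$ satisfy the following for all vertices $u$ and edges $e=uv$.

- **(N)** $\sum_{e\ni u}w_e\zeta_u^e\le m_u(x(u),b)\,\mathbf 1[x(u)\ne b]+t_u$.
- **(E1)** $\zeta_u^e+\zeta_v^e\ge\mathrm{cut}(x_e)-f_e$.
- **(E2)** Both $\zeta_u^e$ and $\zeta_v^e$ are at least $-f_e$ if $e$ is cut. Both are at least $-\frac12-f_e$ if $e$ is uncut with a label other than $b$.

Then $g_2(b,S)\le\sum_ut_u+\sum_ew_ef_e$ for every $S$.

*Proof.* Sum (N) over $S'=S\cup x^{-1}(b)$. An edge inside $S'$ contributes $w_e\,\mathrm{cut}(x_e)$ to the gain, which (E1) covers. An edge with exactly one endpoint in $S'$ contributes $0$ if it is cut by $x$. If it is uncut, its label is not $b$ and it contributes $-w_e/2$. Condition (E2) covers both cases. Other edges contribute nothing. $\square$

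### C.2 Proof of Theorem 6.2

Take an optimal solution of (2), so that $s\le kD_\beta(\theta)$. Lemma 6.1 gives $\sum_ew_e\varepsilon_e=O(s)$.

**Short and long edges.** Claim 3.4(a) gives $d_e(1-d_e)=O(\varepsilon_e)$. For $k\ge3$ this uses $\beta>2$. For $k=2$ it uses the fact that a cut state and an uncut state always agree at an endpoint.

Call $e$ *short* if $d_e\le1/2$, and *long* otherwise. On a short edge,
$$\|p_u-p_v\|_1\le2d_e=O(\varepsilon_e).$$
On a long edge, $1-d_e=O(\varepsilon_e)$. If $\sigma_u=\sigma'_v$, then the two states either clash or are equal and uncut. So by (4), a long edge also has
$$\langle p_u,p_v\rangle=O(\varepsilon_e).\tag{5}$$

**Rounding.** Let $\eta=\min\{\frac1{2k},\frac{\beta-\beta_k}4\}$, or $\eta=\frac14$ if $k=2$. For $\xi\in[0,\eta/k]$, let $x(u)$ maximize $p_u(a)+a\xi$ over $a\in[k]$, with ties going to the smallest label. Then
$$p_u(x(u))\ge\max_ap_u(a)-\eta\ge\tfrac1{2k}.$$
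Only $O(nk^2)$ labelings arise as $\xi$ varies. The algorithm returns the one with the least $D_2(\theta,x)$.

Call an edge *bad* if it is short and cut by $x$, or long and uncut by $x$. Let $\xi$ be uniform.

- A short edge is bad only if, for some $i<j$, the number $(j-i)\xi$ lies between $p_u(i)-p_u(j)$ and $p_v(i)-p_v(j)$. This has probability $O(\varepsilon_e)$.
- A long bad edge has $\langle p_u,p_v\rangle\ge1/(4k^2)$, so $\varepsilon_e=\Omega(1)$ by (5).

We may therefore fix $\xi$ so that the bad edges have total weight $O(s)$.

**The charges.** Fix $b$. For a vertex $u$ with $a=x(u)$ and an incident edge $e$, which we omit from the notation, define
$$\zeta_u^{\rm I}=\sum_{i\ne b}T_u(i,b)+\sum_{j\ne a}\frac{p_u(j)}{p_u(a)}T_u(a,j),\qquad\zeta_u^{\rm II}=\frac{T_u(a,b)}{p_u(a)}.$$
Let $\zeta_u=(1-\lambda_u)\zeta_u^{\rm I}+\lambda_u\zeta_u^{\rm II}$, where $\lambda_u=0$ if $a=b$, and otherwise
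$$\lambda_u=\min\Big\{1,\ \min_{i\ne b}p_u(i)/\eta\Big\}.$$
Thus $\zeta_u$ is a nonnegative combination of the $T_u(i,j)$. For fixed $a$, its coefficients are bounded, $O(1)$-Lipschitz functions of $p_u$ on the set $\{p_u(a)\ge\frac1{2k}\}$.

**Condition (N).** Taking the same combinations of the constraints in (2) gives
$$\begin{aligned}\sum_{e\ni u}w_e\zeta_u^{\rm I}&\le c(u,b)-c(u,a)-\psi\big(2-p_u(a)-p_u(b)\big)+O(s_u),\\ \sum_{e\ni u}w_e\zeta_u^{\rm II}&\le m_u(a,b)+O(s_u)\qquad(a\ne b).\end{aligned}$$
The factor $2-p_u(a)-p_u(b)$ is nonnegative, and is at least $1$ when $a\ne b$. So (N) holds with $t_u=O(s_u)$.

**Bad edges.** All $\zeta_u$ are bounded, so (E1) and (E2) hold with $f_e=O(1)$.

**Short edges with $x(u)=x(v)=a$.** Cut states have nonnegative charges, so $T_u(i,j)\ge p_e(i,i)\,z_u^{(i,i),j}$. It follows that
$$T_u(i,j)+T_v(i,j)\ge0,\qquad T_u(i,j)\ge-p_u(i)/\beta.$$
The first inequality and the Lipschitz property give $\zeta_u+\zeta_v\ge-O(\varepsilon_e)$, which is (E1).

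For (E2), let $a\ne b$. The second inequality gives
$$\zeta_u^{\rm II}\ge-\frac1\beta\ge-\frac12,\qquad\zeta_u^{\rm I}\ge-\frac{2-p_u(a)-p_u(b)}\beta.$$
It remains to show that $2-p_u(a)-p_u(b)\le\beta/2$ whenever $\lambda_u<1$. For $k=2$, the left side equals $1$. For $k\ge3$, some label other than $b$ has probability below $\eta$, so
$$1\le\eta+p_u(b)+(k-2)\big(p_u(a)+\eta\big).$$
Hence $p_u(a)+p_u(b)\ge\frac1{k-2}-2\eta$, and
$$2-p_u(a)-p_u(b)\le\frac{\beta_k}2+2\eta\le\frac\beta2.$$

**Long edges with $x(u)\ne x(v)$.** Here every $T_u(i,j)$ is at least $-(1-d_e)=-O(\varepsilon_e)$, which gives (E2).

Let $R_u=\sum_iT_u(i,b)$. Then $R_u\le1$, $R_u+R_v=d_e$, and $\zeta_u^{\rm I}\ge R_u-O(\varepsilon_e)$.

Suppose $a=x(u)\ne b$. The number $\zeta_u^{\rm II}$ is the mean of $z_u^{\sigma,b}$ given $\sigma_u=a$. This charge equals $1$ when $\sigma_v=b$, and is always at least $-1$. Therefore $\zeta_u^{\rm II}\ge1-4k(1-p_v(b))$. By (5),
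$$\lambda_u\big(1-p_v(b)\big)\le\frac1\eta\sum_{i\ne b}p_u(i)p_v(i)=O(\varepsilon_e).$$
Thus $\lambda_u\zeta_u^{\rm II}\ge\lambda_uR_u-O(\varepsilon_e)$. This also holds when $a=b$, since then $\lambda_u=0$.

So $\zeta_u\ge R_u-O(\varepsilon_e)$, and likewise at $v$. Summing gives $\zeta_u+\zeta_v\ge1-O(\varepsilon_e)$, which is (E1).

**Conclusion.** By Lemma C.1, every expansion of $x$ has $g_2=O(s)$. By Lemma 3.3, $D_2(\theta,x)=O(s)=O(D_\beta(\theta))$. $\square$

## D Three labels: details

### D.1 Proof of Theorem 7.1

Take $\beta=2$, and add to (2) vectors $y_{u,a}$ with
$$\langle y_{u,a},y_{u,a'}\rangle=p_u(a)\mathbf 1[a=a'],\qquad\langle y_{u,a},y_{v,a'}\rangle=p_e(a,a')\quad(e=uv).$$
Every labeling satisfies these constraints, so the semidefinite program has value $s\le3D_2(\theta)$.

We treat the program as solved exactly. Finite precision adds an exponentially small error, which is harmless. Indeed, a positive $D_2(\theta)$ is the value of a polynomial-size LP and so is at least $2^{-\mathrm{poly}}$, while Theorem 4.1 handles $D_2(\theta)=0$.

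**Rounding.** Draw $\tau$ uniformly from $[\frac14,\frac13]$, and draw a standard Gaussian vector $\gamma$. The set $H_u=\{a:p_u(a)\ge\tau\}$ is nonempty. Let $x(u)$ maximize $\langle\gamma,y_{u,a}\rangle$ over $a\in H_u$.

Say that $e$ *ties* $a$ if $p_e(a,a)\ge1/8$. Call $e$ *bad* if it ties a label that $x$ gives to exactly one of its endpoints. Call $u$ *decided* if $\max_ap_u(a)>3/4$.

**Claim D.1.** An edge is bad with probability $O(\sqrt{\varepsilon_e})$. If its endpoints are decided, the probability is $O(\varepsilon_e)$.

*Proof.* Fix a label $a$ tied by $e$, and call the other labels $i$ and $j$. If $p_e(a,a)>3/4$, both endpoints receive $a$. Otherwise, the remaining states have mass at least $1/4$. Split them into four classes:
$$\{\text{states containing }a\text{ once}\},\qquad\{(i,i),(j,j)\},\qquad\{(i,j)\},\qquad\{(j,i)\}.$$

States in the first class clash with $(a,a)$, so that class has mass $O(\varepsilon_e)$ by (4). Unless $\varepsilon_e=\Omega(1)$, one of the last three classes therefore has mass at least $1/16$. Any two states from different classes among these three clash, so the other two classes have mass $O(\varepsilon_e)$. In every case there is a permutation $\pi$ of the labels, fixing $a$, with
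$$\Pr_{\sigma\sim p_e}[\sigma_v\ne\pi(\sigma_u)]=O(\varepsilon_e).$$

For each label $\ell$, both $|p_u(\ell)-p_v(\pi(\ell))|$ and $\|y_{u,\ell}-y_{v,\pi(\ell)}\|^2$ are then $O(\varepsilon_e)$. So $H_v=\pi(H_u)$ except with probability $O(\varepsilon_e)$. Fix a $\tau$ for which this equality holds.

If $u$ is decided, then $H_u$ is a singleton and $x(v)=\pi(x(u))$. In general, for distinct $\ell,\ell'\in H_u$, the vector $y_{u,\ell}-y_{u,\ell'}$ has squared norm at least $1/2$. It lies within $O(\sqrt{\varepsilon_e})$ of $y_{v,\pi(\ell)}-y_{v,\pi(\ell')}$. So a random hyperplane separates these two vectors with probability $O(\sqrt{\varepsilon_e})$.

If no such pair is separated, then $x(v)=\pi(x(u))$. Since $\pi$ fixes $a$, both endpoints or neither receive $a$. $\square$

An undecided vertex has $1-\|p_u\|_2^2\ge1/4$. By Lemma 6.1, there are at most $12s/\psi$ such vertices, so the edges touching them have weight at most $12\kappa s$. Also $\sum_ew_e\varepsilon_e\le3s$. By Claim D.1 and Cauchy–Schwarz, the expected weight of the bad edges is
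$$O(s)+O\big(\sqrt{12\kappa s\cdot3s}\big)=O(1+\sqrt\kappa)\,s.\tag{6}$$

**The charges.** Fix $b$, and set
$$\zeta_u^e=\mathbb E\big[z_u^{e,\sigma,b}\mid\sigma_u=x(u)\big].$$
Since $p_u(x(u))\ge1/4$, condition (N) holds with $t_u=4s_u$. Bad edges need only $f_e=O(1)$. We show that all other edges satisfy (E1) and (E2) with $f_e=O(\varepsilon_e)$.

*Uncut edges.* Let $x(u)=x(v)=a$. A state with $\sigma_u=a\ne\sigma_v$ clashes with every state $\sigma'$ that has $\sigma'_v=a$. The latter states have mass at least $1/4$, so the former have mass $O(\varepsilon_e)$. Hence $\zeta_u$ is within $O(\varepsilon_e)$ of $z_u^{(a,a),b}$, and likewise at $v$. Both conditions follow.

*Cut edges.* Let $x(u)=a\ne a'=x(v)$. The edge is not bad, so it ties neither label. Thus the cut states with $\sigma_u=a$ have mass at least $1/8$, and so do the cut states with $\sigma_v=a'$. These clash with $(a,a)$ and $(a',a')$ respectively, so
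$$p_e(a,a)+p_e(a',a')=O(\varepsilon_e).$$
This gives (E2). For (E1) there are two cases.

- Suppose $b$ is the third label. The cut states with $\sigma_u=a$ are $(a,a')$ and $(a,b)$, and the second charges $1$ to $u$. So $\zeta_u\ge z_u^{(a,a'),b}-O(\varepsilon_e)$. The same holds at $v$, and the sum is at least $1-O(\varepsilon_e)$.
- Suppose $b=a'$; the case $b=a$ is symmetric. Then $\zeta_v=0$. Restrict the expectation defining $\varepsilon_e$ to cut $\sigma$ and to cut $\sigma'$ with $\sigma'_v=b$. Claim 3.4(b) gives $\mathbb E[\mathrm{cut}(\sigma)\,z_v^{\sigma,b}]\le8\varepsilon_e$. On cut states $z_u=1-z_v$, so $\zeta_u\ge1-O(\varepsilon_e)$.

Lemmas C.1 and 3.3, together with (6), complete the proof. $\square$

### D.2 Proof of Theorem 7.2

We use the following consequence of the Unique Games Conjecture (Khot et al., 2007; Mossel et al., 2010). There is $c_0>0$ such that, for every small $\epsilon>0$, it is NP-hard to distinguish two kinds of weighted graph:

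- *Yes:* some bipartition leaves at most an $\epsilon$ fraction of the weight uncut.
- *No:* every bipartition leaves at least a $c_0\sqrt\epsilon$ fraction uncut.

We first bound the degrees by vertex splitting, as in Trevisan (2001). Remove isolated vertices and scale the average weighted degree to $1$. Replace each vertex $i$ by $\lceil\deg i\rceil$ copies, and spread each edge's weight evenly over the pairs of copies. The least uncut weight is unchanged, as one sees by giving each vertex the side of a random copy. The new graph has $N$ vertices, weighted degrees at most $1$, and total weight in $[N/4,N/2]$.

**The construction.** For each vertex $i$, create vertices $i_{12},i_{13},i_{23}$, whose *allowed* labels are their subscripts. Join $i_{12}$ to $i_{13}$ and to $i_{23}$ with weight $1$. For each edge $ij$, oriented arbitrarily, join $i_{13}$ to $j_{23}$ with the weight of $ij$. We can take $W=2$. Set $\psi=2/\kappa$ and $\epsilon=1/\kappa$.

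The endpoints of each edge share exactly one allowed label, which we call its *color*. An allowed label $a$ costs half the weight of the color-$a$ edges at that vertex. The remaining label costs $3$.

An edge is *satisfied* if both endpoints or neither take its color. For a labeling $x$ that uses only allowed labels,
$$F_\theta(x)=w(E)+\tfrac12\,w(\text{unsatisfied edges}).$$
The two edges at $i_{12}$ are both satisfied exactly when $(i_{12},i_{13},i_{23})$ is labeled $(1,1,3)$ or $(2,3,2)$. Regard these as the two sides for $i$. Then $i_{13}j_{23}$ is satisfied exactly when $i$ and $j$ are on different sides.

**No case.** Let $p_e$ be uniform on the two satisfied states of $e$. This defines $p\in L(G)$ with $F_\theta(p)=w(E)$.

Take any labeling $x$. Replacing disallowed labels by allowed ones does not increase its objective. Neither does flipping $i_{13}$ or $i_{23}$ to satisfy its edge to $i_{12}$. So $F_\theta(x)-F_\theta(p)\ge c_0\sqrt\epsilon\,N/8$. Lemma 3.5 gives
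$$D_2(\theta)\ge\frac{c_0N}{8\sqrt\kappa}.$$

**Yes case.** Let $x$ encode the good bipartition. Set the weights of the unsatisfied edges to zero, and remove their contributions to the node costs. This moves $\theta$ by at most $\epsilon N$. We claim that the result is $(2,1,0)$-expansion stable at $x$.

Consider an expansion $(b,S)$. As in Appendix B.2, we may assume that $b$ is allowed throughout $S$. A vertex $u\in S$ saves half the weight of its edges of color $x(u)$, and pays half the weight of its edges of color $b$.

Each remaining edge of color $x(u)$ at $u$ is uncut, and its other endpoint does not allow $b$. It is therefore broken, which cancels the saving. A healed edge has color $b$. Since it was satisfied and cut, both of its endpoints are in $S$, and their payments cancel its weight. This proves the claim.

Lowering each $c(u,x(u))$ by $\psi$ now gives
$$D_2(\theta)\le\epsilon N+3N\psi=7N/\kappa.$$
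The two cases differ by a factor of at least $c_0\sqrt\kappa/56$. $\square$
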